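# A SHORT CONVERGENCE PROOF FOR A VISCOSITY METHOD FOR EQUILIBRIUM, VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Shang and Su proved that a relaxed viscosity iteration in a Hilbert space converges strongly to a common solution, assumed to exist, of a monotone equilibrium problem, a variational inequality for an inverse-strongly monotone mapping and a fixed point problem for a nonexpansive mapping. We give a short, self-contained proof under their hypotheses, omitting their two conditions on successive differences of the parameters. The three problems are encoded in one convex function, and convergence follows by completing a square. The proof uses no subsequences, weak limits or asymptotic regularity.

AMS Mathematics Subject Classification: 47H05; 47H09; 47J25.
*Key words and phrases*: Viscosity approximation; equilibrium problem; variational inequality; nonexpansive mapping; gap function

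## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to H$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ on $C$, and its fixed point set is written $\operatorname{Fix}(S)$. Given $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$

Such a mapping is monotone and Lipschitz continuous. The variational inequality for $A$ and the equilibrium problem for a bifunction $F:C\times C\to\mathbf R$ have the solution sets

$$\begin{aligned}
VI(C,A)&=\{p\in C:\langle Ap,y-p\rangle\ge0\ \text{ for all }y\in C\},\\
EP(F)&=\{p\in C:F(p,y)\ge0\ \text{ for all }y\in C\}.
\end{aligned}$$

We are concerned with approximating a point of

$$\Omega=\operatorname{Fix}(S)\cap VI(C,A)\cap EP(F).$$

For the first two of these sets, Takahashi and Toyoda [19] gave a weakly convergent method and Iiduka and Takahashi [9] a strongly convergent one. Takahashi and Takahashi [18] treated $\operatorname{Fix}(S)\cap EP(F)$ by viscosity approximation, and Su, Shang and Qin [16] combined all three problems. Shang and Su [15] then studied the following scheme, in which $f$ is a contraction and $x_1\in H$:

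$$\begin{cases}
u_n\in C,\quad F(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[4pt]
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_C(u_n-\lambda_nAu_n).
\end{cases}\tag{1.1}$$

Their proof of strong convergence compares consecutive iterates and applies Suzuki's lemma [17] to get $x_{n+1}-x_n\to0$. It then shows in turn that several residuals vanish. A weak cluster point is placed in $\Omega$ by three different arguments, and Xu's lemma [20] finishes the proof.

The shortest approach to such theorems that we know of replaces Suzuki's lemma by Maingé's selection of indices [11], or by its reformulation due to Saejung and Yotkaew [14]. Aoyama and Kohsaka [1] and Aoyama and Toyoda [2] give general results of this kind, and Zhang and Wang [21] remove a parameter condition from a related equilibrium scheme. A known variant keeps the residual, divided by $\alpha_n$, inside Xu's recursion and selects indices realizing an upper limit. Applied to (1.1), each of these arguments starts from a descent estimate. One must then select indices, show that the residuals vanish along them, prove demiclosedness for the varying composite mappings, identify a weak cluster point, and return to the whole sequence.

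In this paper we keep the descent estimate and replace the subsequent steps by one inequality that does not involve the iteration (Lemma 2.2). It bounds the troublesome inner product by $\varepsilon$ plus a multiple of a convex function vanishing exactly on $\Omega$. At $u_n$ this function is at most linear in the residual, while the descent is quadratic in the residual. Completing the square therefore eliminates the residual at every step. The only theorems used without proof are the projection theorem and Banach's contraction principle. We obtain all of [15, Theorem 3.1], without its assumptions $\lambda_{n+1}-\lambda_n\to0$ and $r_{n+1}-r_n\to0$. That these can be dropped is to be expected from [1, 2]; the contribution here is the proof.

Several ingredients have earlier sources. The descent estimate is standard. Our convex function is a weighted form of the dual gap function (see [12]), and Lemma 2.1 rests on Minty's argument [13]. The quantity bounded in Lemma 2.2 has counterparts in penalty methods [3, 6], where a summability condition on it is assumed. Barros et al. [4] combine a descent estimate with an assumed error bound to obtain rates in $\mathbf R^n$, whereas Lemma 2.2 needs no regularity assumption. Kohlenbach [10] and Ferreira, Leuştean and Pinto [8] removed sequential weak compactness from the proofs of the theorems of Browder and Wittmann by other means.

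## 2. Preliminaries

The projection onto a nonempty closed convex set $D\subset H$ is nonexpansive, and $q=P_Dx$ is the only point of $D$ such that

$$\langle x-q,y-q\rangle\le0\quad\text{for all }y\in D.\tag{2.1}$$

For $p,q,z\in H$ and $t\in[0,1]$, expanding the inner products gives

$$\|q-z\|^2=\|p-z\|^2-\|p-q\|^2+2\langle p-q,z-q\rangle,\tag{2.2}$$

$$\|(1-t)p+tq\|^2=(1-t)\|p\|^2+t\|q\|^2-t(1-t)\|p-q\|^2.\tag{2.3}$$

Compactness enters only through the following classical fact: *a decreasing sequence of nonempty bounded closed convex sets $D_j\subset H$ has a common point.* Indeed, by (2.1) and (2.2), the points $p_j=P_{D_j}0$ satisfy $\|p_j-p_m\|^2\le\|p_m\|^2-\|p_j\|^2$ for $m\ge j$. Their norms are thus nondecreasing and bounded, so $\{p_j\}$ is a Cauchy sequence. Its limit lies in every $D_j$.

The bifunction $F$ is subject to the usual conditions. For all $x,y,p\in C$:

(A1) $F(x,x)=0$;

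(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tp+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, the first line of (1.1) has a solution $u_n$ for every $x_n\in H$ and $r_n>0$ [5, 7], so the scheme can be run. Our proof does not use this fact, since it applies to any sequences satisfying (1.1).

In the next two lemmas, $F$ satisfies (A1)–(A4), $A$ is inverse-strongly monotone, $S$ is nonexpansive and $\Omega\ne\emptyset$. Put

$$F_1=F,\qquad F_2(x,y)=\langle Ax,y-x\rangle,\qquad F_3(x,y)=\langle x-Sx,y-x\rangle.$$

Since $A$ and $I-S$ are monotone and continuous, all three bifunctions satisfy (A1)–(A4). Define

$$g(p)=\sup\left\{\frac{F_i(y,p)}{1+\|y\|}:\ y\in C,\ i=1,2,3\right\},\qquad p\in C.$$

**Lemma 2.1.** *The function $g$ takes values in $[0,\infty]$, is convex and lower semicontinuous, and vanishes exactly on $\Omega$. In particular, $\Omega$ is closed and convex.*

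*Proof.* The choice $y=p$ gives $g(p)\ge0$. By (A4), $g$ is a supremum of convex lower semicontinuous functions. If $p\in\Omega$, then $F_i(y,p)\le-F_i(p,y)\le0$ for all $i$ and $y$, so $g(p)=0$.

Conversely, let $g(p)=0$. For $y\in C$ and $y_t=ty+(1-t)p$ with $0<t<1$, we have

$$0=F_i(y_t,y_t)\le tF_i(y_t,y)+(1-t)F_i(y_t,p)\le tF_i(y_t,y).$$

Hence $F_i(p,y)\ge0$ by (A3). For $i=1,2$ this says that $p\in EP(F)\cap VI(C,A)$. For $i=3$ and $y\in\operatorname{Fix}(S)$ it gives

$$\|Sp-p\|^2=\|Sp-y\|^2-\|p-y\|^2-2F_3(p,y)\le0.$$

Thus $p\in\Omega$. □

**Lemma 2.2.** *Let $z,h\in H$ satisfy $\langle h,p-z\rangle\le0$ for all $p\in\Omega$. For any $R,\varepsilon>0$ there is $L>0$ such that*

$$\langle h,p-z\rangle\le\varepsilon+Lg(p)\quad\text{whenever }p\in C\text{ and }\|p-z\|\le R.$$

*Proof.* The sets

$$D_j=\{p\in C:\ \|p-z\|\le R,\ \ \varepsilon+jg(p)\le\langle h,p-z\rangle\},\qquad j\ge1,$$

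are bounded, closed, convex and decreasing. A common point $p$ would satisfy $g(p)=0$ and $\langle h,p-z\rangle\ge\varepsilon$. By Lemma 2.1 it would lie in $\Omega$, contrary to the hypothesis. Hence some $D_L$ is empty. □

## 3. Main results

We now prove the convergence theorem, which contains [15, Theorem 3.1].

**Theorem 3.1.** *Suppose that $F:C\times C\to\mathbf R$ satisfies (A1)–(A4), $A:C\to H$ is $\alpha$-inverse-strongly monotone, $S:C\to H$ is nonexpansive, $f:H\to H$ is a contraction, and $\Omega\neq\emptyset$. Let $\{x_n\}$ and $\{u_n\}$ satisfy (1.1), where $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $r_n>0$ and*

(1) $\alpha_n+\beta_n+\gamma_n=1$;

(2) $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;

(3) $0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1$;

(4) $0<a\le\lambda_n\le b<2\alpha$ *for some constants $a,b$*;

(5) $\liminf_{n\to\infty}r_n>0$.

*Then both sequences converge strongly to the unique point $z$ with $z=P_\Omega f(z)$.*

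*Proof.* Let $k\in[0,1)$ be a Lipschitz constant of $f$. By Lemma 2.1 the contraction $P_\Omega f$ is well defined, so it has a unique fixed point $z$. By (2.1), the vector $h=f(z)-z$ satisfies the hypothesis of Lemma 2.2. After discarding finitely many indices, we may assume by (1)–(5) that, for some $c>0$ and all $n$,

$$\alpha_n\le\frac12,\qquad r_n\ge c,\qquad\gamma_n(1-\gamma_n)\Big(1-\frac b{2\alpha}\Big)\ge c.$$

Put

$$w_n=P_C(u_n-\lambda_nAu_n),\qquad y_n=(1-\gamma_n)x_n+\gamma_nSw_n,\qquad e_n=f(x_n)-x_n,$$

so that $x_{n+1}=y_n+\alpha_ne_n$. Define the residual

$$\rho_n=\max\{\|x_n-u_n\|,\ \|u_n-w_n\|,\ \|x_n-Sw_n\|\}.$$

By (1.1) and (2.1), every $y\in C$ satisfies

$$\langle x_n-u_n,y-u_n\rangle\le r_nF(u_n,y),\qquad
\langle u_n-w_n,y-w_n\rangle\le\lambda_n\langle Au_n,y-w_n\rangle.\tag{3.1}$$

First, we derive the descent estimate by taking $y=z$ in (3.1). Since $z\in EP(F)$, (A2) gives $F(u_n,z)\le0$. Since $z\in VI(C,A)$,

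$$\begin{aligned}
\langle Au_n,z-w_n\rangle&\le\langle Au_n-Az,z-w_n\rangle\\
&\le-\alpha\|Au_n-Az\|^2+\|Au_n-Az\|\,\|u_n-w_n\|
\le\frac1{4\alpha}\|u_n-w_n\|^2.
\end{aligned}$$

So (2.2) turns (3.1) into

$$\begin{aligned}
\|u_n-z\|^2&\le\|x_n-z\|^2-\|x_n-u_n\|^2,\\
\|w_n-z\|^2&\le\|u_n-z\|^2-\Big(1-\frac b{2\alpha}\Big)\|u_n-w_n\|^2.
\end{aligned}\tag{3.2}$$

Using (2.3) and $\|Sw_n-z\|\le\|w_n-z\|$, we get

$$\begin{aligned}
\|y_n-z\|^2&\le(1-\gamma_n)\|x_n-z\|^2+\gamma_n\|w_n-z\|^2-\gamma_n(1-\gamma_n)\|x_n-Sw_n\|^2\\
&\le\|x_n-z\|^2-c\rho_n^2.
\end{aligned}\tag{3.3}$$

It also follows from (1.1) and (3.2) that

$$\|x_{n+1}-z\|\le\alpha_n\big(k\|x_n-z\|+\|h\|\big)+(1-\alpha_n)\|x_n-z\|
\le\max\Big\{\|x_n-z\|,\frac{\|h\|}{1-k}\Big\}.$$

Hence $\{x_n\}$ is bounded, and so are $\{u_n\}$, $\{w_n\}$, $\{Au_n\}$ and $\{e_n\}$.

Next, we bound $g(u_n)$ by keeping $y\in C$ arbitrary in (3.1). Since $F_i(y,u_n)\le-F_i(u_n,y)$ and

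$$\|u_n-Su_n\|\le\|u_n-x_n\|+\|x_n-Sw_n\|+\|w_n-u_n\|\le3\rho_n,$$

we have

$$\begin{aligned}
F_1(y,u_n)&\le c^{-1}\rho_n\|y-u_n\|,\\
F_2(y,u_n)&\le\langle Au_n,u_n-w_n\rangle+\langle Au_n,w_n-y\rangle
\le\rho_n\|Au_n\|+a^{-1}\rho_n\|y-w_n\|,\\
F_3(y,u_n)&\le3\rho_n\|y-u_n\|.
\end{aligned}$$

Dividing by $1+\|y\|$ shows that, for a constant $M$ independent of $n$,

$$g(u_n)\le M\rho_n.\tag{3.4}$$

Finally, fix $\varepsilon>0$. Lemma 2.2 and (3.4) give $L>0$ such that $\langle h,u_n-z\rangle\le\varepsilon+LM\rho_n$ for all $n$. With $K=LM+\|h\|+\sup_n\|e_n\|$, it follows that

$$\begin{aligned}
\langle e_n,y_n-z\rangle
&=\langle e_n-h,x_n-z\rangle+\langle h,u_n-z\rangle+\langle h,x_n-u_n\rangle+\gamma_n\langle e_n,Sw_n-x_n\rangle\\
&\le-(1-k)\|x_n-z\|^2+\varepsilon+K\rho_n.
\end{aligned}$$

Put $\theta=2(1-k)$. Together with (3.3), the last estimate yields

$$\begin{aligned}
\|x_{n+1}-z\|^2&=\|y_n-z\|^2+2\alpha_n\langle e_n,y_n-z\rangle+\alpha_n^2\|e_n\|^2\\
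&\le(1-\theta\alpha_n)\|x_n-z\|^2+2\varepsilon\alpha_n+\big(2K\alpha_n\rho_n-c\rho_n^2\big)+K^2\alpha_n^2\\
&\le(1-\theta\alpha_n)\|x_n-z\|^2+2\varepsilon\alpha_n+(1+c^{-1})K^2\alpha_n^2,
\end{aligned}$$

where we completed the square in $\rho_n$. As $\alpha_n\to0$, the last term is at most $\varepsilon\alpha_n$ from some index $N$ on. Thus $s_n=\|x_n-z\|^2-3\varepsilon/\theta$ satisfies $s_{n+1}\le(1-\theta\alpha_n)s_n$ for $n\ge N$. Since $0\le\theta\alpha_n\le1$ and $\sum_n\alpha_n=\infty$,

$$s_{n+1}\le s_N\prod_{j=N}^n(1-\theta\alpha_j)\longrightarrow0.$$

Therefore $\limsup_{n\to\infty}\|x_n-z\|^2\le3\varepsilon/\theta$. Because $\varepsilon$ was arbitrary, $x_n\to z$, and then $u_n\to z$ by (3.2). □

## 4. Applications

Dropping the equilibrium problem gives a method for the remaining two problems.

**Theorem 4.1.** *Suppose that $A:C\to H$ is $\alpha$-inverse-strongly monotone, $S:C\to H$ is nonexpansive, $f:H\to H$ is a contraction, and $\Omega_0=\operatorname{Fix}(S)\cap VI(C,A)\ne\emptyset$. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\lambda_n$ satisfy conditions (1)–(4) of Theorem 3.1. Then, for every $x_1\in H$, the sequence*

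$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_C(I-\lambda_nA)P_Cx_n$$

*converges strongly to the unique point $z$ with $z=P_{\Omega_0}f(z)$.*

*Proof.* Apply Theorem 3.1 with $F=0$ and $r_n=1$. In this case $EP(F)=C$, and $u_n=P_Cx_n$ by (2.1). □

**Remark 4.2.** The lower bound on $\beta_n$ is what lets (3.3) control $\|x_n-Sw_n\|$. The schemes with $\beta_n=0$ in [9] and [15, Theorem 4.1] come with summability conditions on the differences of the parameters. They fall outside condition (3), both here and in [15, Theorem 3.1], and we make no claim about them.
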